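\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{\LARGE Exact Prices of Anarchy, Stability and Partial Control for Linear-Quadratic Mean-Field Games with Common Noise}
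\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean-field control (MFC) and mean-field games (MFG) describe one large population under cooperation and under selfish behavior. For the ergodic linear-quadratic model in continuous time, Wang, Han, Yang and Wang observed in a simulation that learning the game ends at a higher cost than learning the control problem. We ask how much higher the cost of an equilibrium can be, and we answer exactly, in every dimension and with common noise. The model defines two linear plants, one perceived by a single agent and one governing the population mean. The worst-case prices of anarchy and of stability are $1/(1-\delta_{21}^2)$ and $1/(1-\delta_{12}^2)$, where $\delta_{21}$ and $\delta_{12}$ are the two directed gaps between these plants in the sense of robust control. We also find the exact price when a planner controls a fraction $\alpha$ of the agents. It is at most $1/\alpha$, even when the uncontrolled game has no equilibrium. Under nondegenerate Brownian common noise, equilibria exist and have bounded cost if and only if both gaps are below one. An example shows that common noise alone can raise the price of anarchy from nearly one to an arbitrarily large value.
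\end{abstract}

\section{Introduction}

Mean-field models \cite{huang,lasry,delarue} make decision problems with many agents tractable by letting each agent interact only with population averages. They have become a standard setting for multi-agent reinforcement learning \cite{mfrl}. Following the analysis of policy gradient for the linear-quadratic regulator (LQR) \cite{fazel}, learning algorithms were studied for linear-quadratic mean-field control (MFC) \cite{clt}, where agents cooperate, and for linear-quadratic mean-field games (MFG) \cite{fu}, where they do not. Convergence to a Nash equilibrium, however, does not tell us whether the equilibrium is good for the population.

In algorithmic game theory this is measured by the price of anarchy \cite{kp} and the price of stability \cite{anshelevich}, which compare the worst and the best equilibrium with the social optimum. Routing games admit exact worst-case constants \cite{rt}, and on parallel links a planner who controls a fraction $\alpha$ of the traffic can guarantee the ratio $1/\alpha$ \cite{stackelberg}. Less is known for dynamic games. Ba\c{s}ar and Zhu \cite{basar} estimate the price of anarchy of scalar differential games. Carmona, Graves and Tan \cite{cgt}, the closest work to ours, compute it for scalar finite-horizon linear-quadratic MFG without common noise and determine when it equals one. Cardaliaguet and Rainer \cite{cr} bound the additive loss in nonlinear MFG, with constants that depend on the regularity of the data. Carmona, Dayan{\i}kl{\i}, Delarue and Lauri\`ere \cite{cddl} study populations in which some agents keep the socially optimal control while the others deviate. To our knowledge, no exact worst-case ratio is available for multidimensional linear-quadratic MFG.

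Our question comes from Wang, Han, Yang and Wang \cite{source}. They run policy gradient for MFC and MFG on the same dynamics and the same ergodic cost, and their Figure 2 shows the two costs settling at different levels. What determines the largest possible ratio between equilibrium and optimum? We show that it is the gap \cite{zames} between the plant that one agent perceives and the plant that moves the mean. The gap has two directions. One gives the price of anarchy exactly, and the other gives the price of stability (Theorem \ref{thm:main}). We then find the exact price for every fraction of centrally controlled agents, which interpolates between MFG and MFC (Theorem \ref{thm:partial}). No contraction, monotonicity or open-loop stability is assumed.

Several of our tools are classical. The norm of an oblique projection is determined by an angle between subspaces \cite{szyld}, a fact used for Petrov--Galerkin methods \cite{xu} and for robust stability \cite{foias}. Stable invariant subspaces and nonsymmetric Riccati equations are the usual tests for well-posedness of linear equilibrium models \cite{blanchard,engwerda,huangzhou}. The separation of mean and fluctuation follows \cite{clt,source}. Our contribution is to identify the prices of the stochastic game and of its partially controlled version. The order in which agents learn about shocks matters here. Without common noise the loss is bounded in terms of Vinnicombe's $\nu$-gap \cite{vinnicombe}, which can be arbitrarily small while the price with common noise is arbitrarily large.

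Section \ref{sec:LQR} describes the regulator through its graph and carries this description over to ergodic costs. Section \ref{sec:MFC} formulates MFC and reparametrizes it. Section \ref{sec:MFG} gives the two prices and a necessary and sufficient condition for well-posedness. Section \ref{sec:partial} treats partial control, and Section \ref{sec:conclude} closes with an example. All proofs are in the appendices.

{\bf Notations.} We write $|\cdot|$ for the Euclidean norm and $L^2$ for the square-integrable vector functions on $[0,\infty)$, with inner product $\la\cdot,\cdot\ra$. Hilbert space norms and operator norms are denoted by $\|\cdot\|$. For a projection $\pi$ we put $\pi^\perp=I-\pi$. A matrix is stable if its eigenvalues have negative real parts. The symbols $o(1)$, $\limsup$ and $\liminf$ refer to $T\to\infty$, and $1/0=\infty$.

\section{Linear-Quadratic Regulator}
\label{sec:LQR}

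\subsection{Graph and Gap}

A plant is a stabilizable pair $(A_j,B_j)\in\RR^{d\times d}\times\RR^{d\times k}$. Its graph is
\[
\cG_j=\{(x,u)\in L^2:\ \dot x=A_jx+B_ju,\ x(0)=0\},
\]
and $\pi_j$ is the orthogonal projection onto $\cG_j$. Let $S_j$ be the stabilizing solution of $A_j^\top S_j+S_jA_j-S_jB_jB_j^\top S_j+I=0$, let $K_j=B_j^\top S_j$, and define
\[
V_jw=(x,\,w-K_jx),\qquad x(t)=\int_0^te^{(A_j-B_jK_j)(t-s)}B_jw(s)\,\ud s .
\]
The following description is standard.

\begin{lemma}\label{lem:graph} (Graph and its complement).
The operator $V_j$ is an isometry of $L^2$ onto $\cG_j$, so $\pi_j=V_jV_j^*$. Moreover,
\[
\cG_j^\perp=\{(-\dot p-A_j^\top p,\,-B_j^\top p):\ p,\dot p\in L^2\}.
\]
\end{lemma}

The directed gap from plant $i$ to plant $j$ is $\delta_{ij}=\|\pi_j^\perp\pi_i\|=\|\pi_i\pi_j^\perp\|$. Equivalently,
\begin{equation}\label{eq:gap}
1-\delta_{ij}^2=\inf\{\|\pi_i^\perp\psi\|^2:\ \psi\in\cG_j^\perp,\ \|\psi\|=1\}.
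\end{equation}
The gap metric of robust control is $\delta=\max\{\delta_{12},\delta_{21}\}\in[0,1]$. If $\delta<1$, then $\pi_1^\perp:\cG_2^\perp\to\cG_1^\perp$ and its adjoint are bounded below. They are therefore invertible with inverses of equal norm, and $\delta_{12}=\delta_{21}$. Each directed gap can be computed by a standard $H^\infty$ model-matching problem \cite{georgiou}. There is also a simple explicit bound.

\begin{proposition}\label{prop:weak} (Weak coupling).
Let $\Delta=(A_2-A_1,\ B_2-B_1)\in\RR^{d\times(d+k)}$. Then $\delta\le2\|S_1\Delta\|$.
\end{proposition}

\subsection{Ergodic Cost and Adapted Processes}

Let $W$ and $W^0$ be independent $d$-dimensional Brownian motions, representing idiosyncratic and common noise. The filtration $(\cF_t)$ is generated by them and by an independent $\sigma$-field $\cF_0$. We write $\EE_0$ for conditional expectation given $W^0$. Let $\cB$ be the space of progressively measurable processes with $\sup_n\EE\int_n^{n+1}|z_t|^2\ud t<\infty$, and put
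\[
\la y,z\ra_T=\frac1T\,\EE\int_0^Ty_t^\top z_t\,\ud t,\qquad \|z\|_T^2=\la z,z\ra_T .
\]
We call $z$ \emph{negligible} if $\|z\|_T\to0$. For $\phi\in L^2$ and $\beta=v^\top(W,W^0)$ with $|v|=1$, define the moving average $(\phi\star\beta)_t=\int_0^t\phi(t-s)\,\ud\beta_s$, which belongs to $\cB$.

The projection $\pi_j$ uses the future of its argument, so applying it path by path would destroy adaptedness. We instead apply it to the response to each Brownian increment. The next proposition says that this preserves the geometry of $L^2$.

\begin{proposition}\label{prop:transfer} (Transfer principle).
There is an algebra $\cA$ of bounded operators on $\RR^{d+k}$-valued $L^2$, closed under adjoints and inverses, that contains the constant matrices and every $\pi_j$. Each $F\in\cA$ extends to a linear operator on $\cB$, again denoted by $F$, with the following properties.
\begin{enumerate}
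\item[(i)] The extension respects sums and products, commutes with $\EE_0$, and maps deterministic processes to deterministic ones. Constant matrices act pointwise.
\item[(ii)] A process $z=(x,u)\in\cB$ satisfies $\pi_j^\perp z=0$ if and only if $\dot x=A_jx+B_ju$ and $x_0=0$ almost surely.
\item[(iii)] For $y,z\in\cB$ we have $\la Fy,z\ra_T=\la y,F^*z\ra_T+o(1)$ and $\|Fz\|_T\le\|F\|\|z\|_T+o(1)$. If $F\succeq0$, then $\la z,Fz\ra_T\ge-o(1)$.
\item[(iv)] $F(\phi\star\beta)=(F\phi)\star\beta$ and $\la\phi\star\beta,\psi\star\beta\ra_T\to\la\phi,\psi\ra$.
\end{enumerate}
\end{proposition}

\section{Linear-Quadratic Mean-Field Control}
\label{sec:MFC}

A mean field is a process $\mu=(\mu^x,\mu^u)\in\cB$ with $\EE_0\mu=\mu$. A \emph{response} to $\mu$ is a process $z=(X,u)\in\cB$ that starts from $X_0$ and solves
\begin{equation}\label{eq:state}
\ud X_t=(a_t+AX_t+Bu_t+\bar A\mu^x_t+\bar B\mu^u_t)\,\ud t+D\,\ud W_t+\bar D\,\ud W^0_t .
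\end{equation}
The \emph{environment} $(X_0,D,\bar D,a)$ consists of an initial state $X_0\in L^2(\cF_0)$, two $d\times d$ matrices, and a common drift $a\in\cB$ with $\EE_0a=a$. Worst cases will be taken over environments, with all other coefficients fixed. The average cost up to time $T$ is
\[
J_T(z;\mu)=\la z,Mz\ra_T+2\la z,\tilde M\mu\ra_T+\la\mu,\bar M\mu\ra_T,
\]
where $M=\diag(Q,R)$ and $\bar M=\diag(\bar Q,\bar R)$ are symmetric and $\tilde M=\diag(\tilde Q,\tilde R)$. The model of \cite{source} has $a=0$ and $\tilde M=0$. We allow the cross term in order to include costs for tracking the mean, as in \cite{cgt}. Set
\begin{gather*}
\hat A=A+\bar A,\qquad \hat B=B+\bar B,\\
M'=\diag(Q',R')=M+\tilde M,\qquad \hat M=\diag(\hat Q,\hat R)=M+\tilde M+\tilde M^\top+\bar M .
\end{gather*}

\begin{assumption} The following conditions hold throughout.

(i) The pairs $(A,B)$ and $(\hat A,\hat B)$ are stabilizable.

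(ii) $M\succ0$, $M'$ is invertible, and the running cost is nonnegative, that is, $\bar M\succeq\tilde M^\top M^{-1}\tilde M$.
\end{assumption}

Condition (ii) is automatic in \cite{source}. It implies $\hat M\succeq M'^\top M^{-1}M'\succ0$.

We call $z$ \emph{feasible} if it is a response to its own mean $\bar z=\EE_0z$. Its social cost is $J(z)=\limsup J_T(z;\bar z)$. The MFC value $J^*$ is the infimum of $J$ over feasible processes.

\subsection{Reparametrization}

We describe $z\in\cB$ by its normalized fluctuation and mean,
\[
\xi=M^{1/2}(z-\bar z),\qquad\zeta=\hat M^{1/2}\bar z,\qquad\text{so that}\quad J_T(z;\bar z)=\|\xi\|_T^2+\|\zeta\|_T^2 .
\]
They are governed respectively by the plants
\[
(A_0,B_0)=(Q^{1/2}AQ^{-1/2},\,Q^{1/2}BR^{-1/2}),\qquad(A_2,B_2)=(\hat Q^{1/2}\hat A\hat Q^{-1/2},\,\hat Q^{1/2}\hat B\hat R^{-1/2}).
\]
We call $(A_2,B_2)$ the \emph{aggregate plant}.

\begin{proposition}\label{prop:mfc} (MFC as an orthogonal projection).
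Each environment determines $f,y\in\cB$ with $\EE_0f=0$, $\EE_0y=y$ and $\pi_0f=\pi_2y=0$, such that $z\in\cB$ is feasible if and only if $\pi_0^\perp\xi=f$ and $\pi_2^\perp\zeta=y$. For feasible $z$,
\begin{equation}\label{eq:pyth}
J_T(z;\bar z)=\|f\|_T^2+\|y\|_T^2+\|\pi_0\xi\|_T^2+\|\pi_2\zeta\|_T^2+o(1).
\end{equation}
In particular $(\xi,\zeta)=(f,y)$ is optimal, and $J^*=\limsup(\|f\|_T^2+\|y\|_T^2)$.
\end{proposition}

\section{Linear-Quadratic Mean-Field Game}
\label{sec:MFG}

In the game an agent takes the mean field as given. In \cite{source} the mean field is frozen at a constant vector. Since common noise keeps the true mean moving, we follow the usual formulation \cite{delarue}, in which agents respond to the whole process.

\begin{definition} (Nash equilibrium).
The regret of a response $z$ to $\mu$ is
\[
\varepsilon(z;\mu)=\sup_{z'}\ \limsup\,[J_T(z;\mu)-J_T(z';\mu)],
\]
where $z'$ ranges over responses to $\mu$. A best response is a response with zero regret. A Nash equilibrium is a feasible $z$ that is a best response to $\bar z$.
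\end{definition}

To express selfish behavior in the units of the social cost, let
\[
C=\diag(C_x,C_u)=M^{-1/2}M'\hat M^{-1/2},\qquad(A_1,B_1)=(C_x^\top A_0C_x^{-\top},\ C_x^\top B_0C_u^{-\top}).
\]
We call $(A_1,B_1)$ the \emph{individual plant}. Its graph is $\cG_1=C^\top\cG_0$. For example, when $M=I$ and $\tilde M=\bar M=0$, the individual and aggregate plants are simply $(A,B)$ and $(A+\bar A,B+\bar B)$. Let $\gamma_-\le\gamma_+$ be the extreme eigenvalues of $(CC^\top)^{-1}$. Since $C^\top C\preceq I$, we have $\gamma_-\ge1$. Finally, put $N=C^\top\pi_0C$.

\begin{lemma}\label{lem:regret} (Expression of the regret).
For a response $z$ to $\mu$, we have $\varepsilon(z;\mu)=\limsup e_T$, where $e_T=\|\pi_0(M^{1/2}z+M^{-1/2}\tilde M\mu)\|_T^2$. If $\mu=\bar z$, then $e_T=\|\pi_0\xi\|_T^2+\la\zeta,N\zeta\ra_T+o(1)$. Furthermore,
\begin{equation}\label{eq:N}
\gamma_+^{-1}\pi_1\preceq N\preceq\gamma_-^{-1}\pi_1 .
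\end{equation}
Hence a feasible $z$ is a Nash equilibrium if and only if $\pi_0\xi$ and $\pi_1\zeta$ are negligible.
\end{lemma}

Thus the planner makes the mean orthogonal to the aggregate graph, while selfish agents make it orthogonal to the individual graph.

\subsection{Prices of Anarchy and Stability}

The price of anarchy $\PoA$ is the least $c$ such that every equilibrium of every environment satisfies $J\le cJ^*$. The price of stability $\PoS$ is the least $c$ such that every environment has an equilibrium with $J\le cJ^*$. Each is infinite if no finite $c$ works. In particular $\PoS=\infty$ if some environment has no equilibrium.

\begin{theorem}\label{thm:main} (Exact prices of anarchy and stability).
Let $\delta_{21}$ and $\delta_{12}$ be the directed gaps between the aggregate and individual plants. Then
\[
\PoA=\frac1{1-\delta_{21}^2},\qquad\PoS=\frac1{1-\delta_{12}^2}.
\]
Both values are unchanged if $a$ is restricted to linear functions of finite-dimensional Ornstein--Uhlenbeck processes. Moreover, every feasible $z$ satisfies
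\begin{equation}\label{eq:robust}
\sqrt{J(z)-J^*}\ \le\ \delta_{21}\sqrt{J(z)}+\sqrt{\gamma_+\,\varepsilon(z;\bar z)} .
\end{equation}
If $\delta_{21}<1$, any two equilibria of the same environment differ by a negligible process.
\end{theorem}

The identities hold for each fixed choice of coefficients. Inequality \eqref{eq:robust} converts a regret bound for any learning algorithm into a bound on its social cost. By Proposition \ref{prop:weak}, both prices are at most $1/(1-4\|S_1\Delta\|^2)$ when $2\|S_1\Delta\|<1$, so the loss is of second order in the coupling. The two prices can also be far apart: in Appendix \ref{app:example}, $\PoS$ is arbitrarily close to one while $\PoA=\infty$.

\subsection{Existence and Uniqueness of Nash Equilibrium}

The next theorem shows that a single Brownian environment already detects whether $\delta<1$. Its condition (iii) is of the classical type found in \cite{blanchard,engwerda,huangzhou}. Let $K^*$ be the optimal LQR gain for $(A,B,Q,R)$.

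\begin{theorem}\label{thm:brownian} (Brownian common noise).
Fix an environment with $a=0$ and $\bar D$ invertible, and put $G=\hat BR'^{-1}B^\top$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\delta<1$.
\item[(ii)] The set of equilibrium costs is nonempty and bounded.
\item[(iii)] The equation $A^\top\Pi+\Pi\hat A-\Pi G\Pi+Q'=0$ has a solution for which $\hat A-G\Pi$ and $A^\top-\Pi G$ are stable.
\end{enumerate}
In this case the equilibrium is unique up to negligible processes. It is generated by
\begin{equation}\label{eq:policy}
u_t=-K^*(X_t-\EE_0X_t)-R'^{-1}B^\top\Pi\,\EE_0X_t,
\end{equation}
and its cost is at most $J^*/(1-\delta^2)$.
\end{theorem}

\subsection{Role of the Common Noise}

When the mean field can be foreseen, a smaller constant applies. Let $\hat\pi_j(\omega)$ be the orthogonal projection of $\mathbb C^{d+k}$ onto the kernel of the matrix $(i\omega I-A_j,\,-B_j)$, and put
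\[
\kappa=\sup_{\omega\in\RR}\|\hat\pi_1(\omega)-\hat\pi_2(\omega)\| .
\]
When $\delta<1$, this is the $\nu$-gap of \cite{vinnicombe}, and it is at most $\delta$.

\begin{proposition}\label{prop:det} (No common noise).
Suppose that $\delta<1$, $\bar D=0$ and $a$ is deterministic. Then every equilibrium satisfies $(1-\kappa^2)J(z)\le J^*$.
\end{proposition}

\section{Partially Controlled Mean-Field Game}
\label{sec:partial}

Suppose now that a fraction $\alpha\in(0,1]$ of the agents obeys a planner and the others are selfish. An \emph{$\alpha$-outcome} is a pair $(z^c,z^s)$ of responses to $\mu=\alpha\bar z^c+(1-\alpha)\bar z^s$ in which $z^s$ is a best response. Its social cost is
\[
\limsup\,[\alpha J_T(z^c;\mu)+(1-\alpha)J_T(z^s;\mu)].
\]
Unlike in \cite{cddl}, the planner chooses $z^c$ with the reaction of the selfish agents in mind. Let $\rho(\alpha)$ be the least $c$ such that every environment has an $\alpha$-outcome of cost at most $cJ^*$.

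\begin{theorem}\label{thm:partial} (Exact price of partial control).
For every $\alpha\in(0,1]$,
\begin{equation}\label{eq:rho}
\frac1{\rho(\alpha)}=\inf\Big\{\Big\la\psi,\Big(I+\frac{1-\alpha}{\alpha}N\Big)^{-1}\psi\Big\ra:\ \psi\in\cG_2^\perp,\ \|\psi\|=1\Big\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:rho2}
1-\frac{(1-\alpha)\,\delta_{12}^2}{1-\alpha+\alpha\gamma_-}\ \le\ \frac1{\rho(\alpha)}\ \le\ 1-\frac{(1-\alpha)\,\delta_{12}^2}{1-\alpha+\alpha\gamma_+},
\end{equation}
and $\rho(\alpha)\le1/\alpha$ for all coefficients. If agents interact only through the dynamics, so that $\tilde M=\bar M=0$, then
\[
\rho(\alpha)=\frac1{1-(1-\alpha)\,\delta_{12}^2}.
\]
\end{theorem}

The bound $1/\alpha$ is the analogue of Roughgarden's bound for parallel links \cite{stackelberg}. It needs no condition on the gap, and it is attained when $\tilde M=\bar M=0$ and $\delta_{12}=1$.

The planner can also enforce the chosen outcome if the mean action of the selfish agents is observed. Whenever that action departs from $\bar u^s$ by $b_t$, the controlled agents add $-\frac{1-\alpha}{\alpha}b_t$ to their own. The overall mean action, and hence the mean state, is then unchanged. So $z^s$ is a best response whatever the other selfish agents do, and by Lemma \ref{lem:regret} any other best response differs from it by a negligible process.

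\section{Example and Conclusion}
\label{sec:conclude}

The lower bounds in Theorem \ref{thm:main} use a random drift. The next result shows that the bound $1/(1-\delta^2)$ cannot be improved as a function of $\delta$ even in the purely Brownian model of \cite{source}. It also shows that neither $\kappa$ nor the contraction constant $L_0$ of \cite[Assumption 7]{source} controls the loss.

\begin{proposition}\label{prop:example} (Loss caused by common noise).
Let $r\in(0,1)$ and $\epsilon>0$. There is an instance with $d=k=2$, $a=0$, $\tilde M=0$, $\bar M\succ0$ and invertible $D,\bar D$, for which $\delta<1$ and the equilibrium $z$ satisfies
\[
|\delta-r|<\epsilon,\qquad\frac{J(z)}{J^*}>\frac1{1-r^2}-\epsilon,\qquad\kappa<\epsilon,\qquad L_0<\epsilon .
\]
\end{proposition}

In the example an individual deviation grows at rate $1$, the mean grows at rate $\lambda>1$, and control is far more expensive than state. After a surprise shock, selfish agents spread their effort like $e^{-t}$, while the efficient profile is $e^{-\lambda t}$. Foreseen shocks cause almost no loss, by Proposition \ref{prop:det}.

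We have determined the worst-case cost of selfish behavior along the whole range from MFG to MFC. The results concern the mean-field limit, and they assume that agents observe the common noise. Exact prices for finite populations using feedback strategies, and for agents who see only their own state, are left open.

\section*{Broader Impact}

The gap can be computed from the model before any learning takes place. It tells a designer how much may be lost by training agents selfishly, and Theorem \ref{thm:partial} tells how many agents must be coordinated to meet a given target. These guarantees concern the average cost. The controlled agents may bear more of it than the others.

\appendix

\section{Example for MFC and MFG}
\label{app:example}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $\lambda=(1+r)/(1-r)$, $q>0$ and $\omega_0>0$. Take
\[
A=I+\omega_0\Omega,\quad\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad\bar A=(\lambda-1)I,\quad\bar B=0,
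\]
with $B=R=\bar R=\bar D=I$, $Q=\bar Q=qI$ and $D=\sqrt q\,I$. Then $A_j=\lambda_jI+\omega_0\Omega$ and $B_j=\sqrt q\,I$, where $\lambda_1=1$ and $\lambda_2=\lambda$.

\emph{Costs.} We have $K^*=(1+\sqrt{1+q})I$, and the fluctuation costs $O(q)$ under this gain. Condition (iii) of Theorem \ref{thm:brownian} holds with
\[
\Pi=\Big(\tfrac{1+\lambda}2+\sqrt{\tfrac{(1+\lambda)^2}4+q}\Big)I,
\]
so $\delta<1$. A mean gain $lI$ with $l>\lambda$ gives the mean the stationary covariance $I/(2l-2\lambda)$ and the cost $2(q+l^2)/(l-\lambda)$. As $q\to0$, the equilibrium cost tends to $2(1+\lambda)^2$, while the cost for $l=2\lambda$ tends to $8\lambda$. Their ratio is $(1+\lambda)^2/(4\lambda)=1/(1-r^2)$.

\emph{Gaps.} Multiplying state and action by $e^{-\omega_0\Omega t}$ is a unitary map of $L^2$ that removes $\omega_0$. The plants then split into two identical scalar plants, for which $V_j$ has the transfer function
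\[
\frac1{s+\sqrt{\lambda_j^2+q}}\begin{pmatrix}\sqrt q\\ s-\lambda_j\end{pmatrix}.
\]
As $q\to0$, this converges uniformly on the imaginary axis to $(0,\,(s-\lambda_j)/(s+|\lambda_j|))$. For $\lambda_j>0$ the limiting isometry has range $\{0\}\times\{e^{-\lambda_jt}\}^\perp$. Hence $\delta$ tends to the sine of the angle between $e^{-t}$ and $e^{-\lambda t}$ in $L^2$, which is $(\lambda-1)/(\lambda+1)=r$.

After diagonalizing $\Omega$ and shifting the frequency, the kernels that define $\kappa$ split into the lines spanned by $(\sqrt q,\,i\omega-\lambda_j)$. Therefore
\[
\kappa=\sup_\omega\frac{\sqrt q\,(\lambda-1)}{\sqrt{(q+\omega^2+1)(q+\omega^2+\lambda^2)}}\le\sqrt q .
\]
None of these quantities depends on $\omega_0$, so a small $q$ gives the first three claims.

\emph{Contraction constant.} Put $Z=(A-K^*)^{-1}$. For this instance the constant of \cite{source} is $L_0=L_1L_3+L_2$, with
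\begin{gather*}
L_1=\|q^{-1}K^*A^\top+I\|\,\|(q^{-1}AA^\top+I)^{-1}\bar A\|,\\
L_2=\|Z\bar A\|+\|K^*Z\bar A\|,\qquad L_3=\|Z\|+\|I+K^*Z\| .
\end{gather*}
Since $AA^\top=(1+\omega_0^2)I$ and $\|Z\|\le1/\omega_0$, we get $L_0\to0$ as $\omega_0\to\infty$ with $q$ fixed.
\end{proof}

The same family separates the two prices. If $\lambda=-1$, the limiting range of $V_2$ is $\{0\}\times L^2$, which strictly contains that of $V_1$. So $\delta_{12}\to0$ and $\delta_{21}\to1$ as $q\to0$. The directed gaps agree when both are below one, hence $\delta_{21}=1$ for small $q$. This gives $\PoS\to1$ and $\PoA=\infty$. Interchanging $A$ and $\hat A$ gives $\delta_{12}=1$. Setting $\bar M=0$ then leaves the plants unchanged and yields $\rho(\alpha)=1/\alpha$.

\section{Proofs for Section \ref{sec:LQR}}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
We drop the index $j$. Along a solution of $\dot x=Ax+Bu$, the Riccati equation gives
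\[
\tfrac{\ud}{\ud t}\,x^\top Sx=|u+Kx|^2-|x|^2-|u|^2 .
\]
For $w\in L^2$, the pair $(x,u)=Vw$ lies in $\cG$, and $x(t)\to0$ because $x,\dot x\in L^2$. Integration gives $\|Vw\|=\|w\|$. Every $(x,u)\in\cG$ equals $V(u+Kx)$, so $V$ is onto. Its adjoint is
\begin{equation}\label{eq:adjoint}
V^*(g_x,g_u)=g_u+B^\top p,\qquad p(t)=\int_t^\infty e^{(A-BK)^\top(s-t)}(g_x-K^\top g_u)(s)\,\ud s .
\end{equation}
If $V^*(g_x,g_u)=0$, then $g_u=-B^\top p$, and differentiating $p$ gives $g_x=-\dot p-A^\top p$. Conversely, let $p,\dot p\in L^2$, and let $(x,u)\in L^2$ solve $\dot x=Ax+Bu$ from any initial state. Integration by parts gives
\begin{equation}\label{eq:parts}
\la(x,u),\,(-\dot p-A^\top p,-B^\top p)\ra=p(0)^\top x(0),
\end{equation}
which vanishes on $\cG$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
We may assume $c=2\|S_1\Delta\|<1$. For $v\in L^2$, let $Ev=(x,-K_1x)$, where $\dot x=(A_1-B_1K_1)x+\Delta v$ and $x(0)=0$. Integrating
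\[
\tfrac{\ud}{\ud t}\,x^\top S_1x=-|Ev|^2+2x^\top S_1\Delta v
\]
shows that $\|E\|\le c$. Subtracting the state equations shows that $v\in\cG_2$ if and only if $v-Ev\in\cG_1$. So $I-E$ maps $\cG_2$ bijectively onto $\cG_1$. The sine of the angle between $v\ne0$ and $v-Ev$ is at most $c$, which bounds both directed gaps.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
Let $\cH$ be the Hilbert space of progressively measurable processes with $\|z\|^2=\EE\int_0^\infty|z_t|^2\ud t<\infty$. On $\cH$, the operator $\EE_0$ is an orthogonal projection.

\emph{Step 1: lifting to $\cH$.} Write $\tilde W=(W,W^0)$, and let $\sigma_s$ be the right shift by $s$ on $L^2$. Consider the Hilbert space of tuples $g=(g^0,\dots,g^{2d})$, where $g^0$ is an $\cF_0$-measurable element of $L^2$ and the other entries are progressively measurable $L^2$-valued processes. Its squared norm is $\EE\|g^0\|^2+\sum_{i\ge1}\EE\int_0^\infty\|g^i_s\|^2\ud s$. Using the $L^2$-valued It\^o integral, define
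\[
\cU g=g^0+\sum_{i=1}^{2d}\int_0^\infty\sigma_sg^i_s\,\ud\tilde W^i_s .
\]
The restriction of $\cU g$ to $[0,t]$ is $\cF_t$-measurable, so $\cU$ is an isometry into $\cH$.

To see that $\cU$ is onto, take a scalar $\eta\in L^2(\cF_t)$ and a function $\phi\in L^2$ supported in $[t,\infty)$. The martingale representation theorem gives $\eta=\eta_0+\sum_i\int_0^th^i_s\,\ud\tilde W^i_s$ with $\eta_0\in L^2(\cF_0)$. Then $\eta\phi=\cU g$ for $g^0=\eta_0\phi$ and $g^i_s=1_{s\le t}\,h^i_s\,\sigma_s^*\phi$. Such products span a dense subspace of $\cH$. Hence $\cU$ is unitary.

Let a bounded operator $F$ between $L^2$ spaces act on every value of $g$, and set $\bF=\cU F\cU^{-1}$. This lift preserves sums, products, adjoints, norms and positivity, and it agrees with $F$ on deterministic functions. If $F$ commutes with the shifts, it can be moved outside the It\^o integral. Then $\bF$ acts path by path and commutes with $\EE_0$. This applies to constant matrices and to $V_j$.

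\emph{Step 2: locality.} Let $\chi_n$ be multiplication by the indicator of $[n,n+1)$. Call $\bF$ local if $\|\chi_m\bF\chi_n\|\le c_1e^{-c_2|m-n|}$ for some $c_1,c_2>0$. Let $\cA$ consist of the operators whose lift is local and commutes with $\EE_0$. Both properties pass to sums, products and adjoints. They hold for constant matrices and for $V_j$, whose kernel decays exponentially. Hence $\pi_j\in\cA$.

For inverses we use the conjugation argument of Combes and Thomas \cite{combes}. Let $F\in\cA$ be invertible. Fix $m,n$ and put $w=\sum_le^{\epsilon\min\{|l-n|,|m-n|\}}\chi_l$. By the Schur test,
\[
\|w\bF w^{-1}-\bF\|\le c_1\sum_{l\in\mathbb Z}e^{-c_2|l|}(e^{\epsilon|l|}-1)\le\frac1{2\|F^{-1}\|}
\]
for some $\epsilon>0$ independent of $m,n$. Thus $\|w\bF^{-1}w^{-1}\|\le2\|F^{-1}\|$, which gives $\|\chi_m\bF^{-1}\chi_n\|\le2\|F^{-1}\|e^{-\epsilon|m-n|}$. So $F^{-1}\in\cA$.

\emph{Step 3: extension to $\cB$.} For $z\in\cB$ put $Fz=\sum_n\bF\chi_nz$. By locality the sum converges absolutely on each unit interval, belongs to $\cB$, and is compatible with products. This proves (i). The extension of $V_j$ is given by its integral formula, and the extension of $V_j^*$ is given by \eqref{eq:adjoint} on deterministic processes.

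If $z=V_jV_j^*z$, then $z$ solves the equation in (ii). Conversely, a solution equals $V_j(u+K_jx)$, and $V_j^*V_j=I$ gives $\pi_jz=z$. This proves (ii).

Next,
\[
1_{[0,T]}Fz-\bF1_{[0,T]}z=1_{[0,T]}F1_{(T,\infty)}z-1_{(T,\infty)}\bF1_{[0,T]}z .
\]
The right side is bounded in $\cH$ uniformly in $T$, because $\sum_{m\le T}\sum_{n\ge T-1}e^{-c_2|m-n|}$ is. With $z^T=T^{-1/2}1_{[0,T]}z$, it follows that $(Fz)^T-\bF z^T\to0$ in $\cH$. Since $\la y,z\ra_T$ is the inner product of $y^T$ and $z^T$, and these are bounded for $T\ge1$, (iii) follows from Step 1.

Finally, the first identity of (iv) holds by the definition of $\bF$ if $\beta$ is stopped at time $n$. The stopped moving averages are uniformly bounded in $\cB$ and agree with the original ones on $[0,n]$. Locality therefore lets us send $n\to\infty$. The second claim of (iv) follows from the It\^o isometry.
\end{proof}

In the remaining proofs we use Proposition \ref{prop:transfer} without further mention.

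\section{Proofs for Section \ref{sec:MFC}}

\begin{proof}[Proof of Proposition \ref{prop:mfc}]
Apply $\EE_0$ to \eqref{eq:state} with $\mu=\bar z$. Feasibility is equivalent to
\begin{align}
\ud\xi^x_t&=(A_0\xi^x_t+B_0\xi^u_t)\,\ud t+Q^{1/2}D\,\ud W_t,&\xi^x_0&=Q^{1/2}(X_0-\EE X_0),\notag\\
\ud\zeta^x_t&=(A_2\zeta^x_t+B_2\zeta^u_t+\hat Q^{1/2}a_t)\,\ud t+\hat Q^{1/2}\bar D\,\ud W^0_t,&\zeta^x_0&=\hat Q^{1/2}\EE X_0.\label{eq:mean}
\end{align}
The feedbacks $\xi^u=-K_0\xi^x$ and $\zeta^u=-K_2\zeta^x$ give a solution $(\xi^\circ,\zeta^\circ)$ in $\cB$, with $\EE_0\xi^\circ=0$ and $\EE_0\zeta^\circ=\zeta^\circ$. Another process is feasible exactly when $\xi-\xi^\circ$ and $\zeta-\zeta^\circ$ solve the homogeneous equations from zero. This means $\pi_0^\perp\xi=f$ and $\pi_2^\perp\zeta=y$, where $f=\pi_0^\perp\xi^\circ$ and $y=\pi_2^\perp\zeta^\circ$. Equation \eqref{eq:pyth} is then the Pythagorean identity.
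\end{proof}

\section{Proofs for Section \ref{sec:MFG}}

\begin{proof}[Proof of Lemma \ref{lem:regret}]
Put $w=M^{1/2}z+M^{-1/2}\tilde M\mu$. Then $J_T(z;\mu)$ is $\|w\|_T^2$ plus a term depending only on $\mu$. The responses $z'$ to $\mu$ correspond to the processes $w'\in\cB$ with $\pi_0^\perp w'=\pi_0^\perp w$. Hence
\[
J_T(z;\mu)-J_T(z';\mu)=\|\pi_0w\|_T^2-\|\pi_0w'\|_T^2+o(1),
\]
and the choice $w'=\pi_0^\perp w$ proves the first claim. If $\mu=\bar z$, then $w=\xi+C\zeta$. The processes $\pi_0\xi$ and $\pi_0C\zeta$ are orthogonal, because $\EE_0$ annihilates the first and fixes the second. This gives the formula for $e_T$.

For $\phi\in L^2$, the identity $\cG_1=C^\top\cG_0$ gives
\[
\la\phi,N\phi\ra=\sup_{0\ne v\in\cG_0}\frac{\la\phi,C^\top v\ra^2}{\|v\|^2},\qquad\la\phi,\pi_1\phi\ra=\sup_{0\ne v\in\cG_0}\frac{\la\phi,C^\top v\ra^2}{\|C^\top v\|^2}.
\]
Since $\gamma_+^{-1}\|v\|^2\le\|C^\top v\|^2\le\gamma_-^{-1}\|v\|^2$, we obtain \eqref{eq:N} and the last claim.
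\end{proof}

The next two lemmas supply the worst environments. Let $\cE$ be the space of functions $t\mapsto Ue^{\Lambda t}b$, with matrices of any finite size and $\Lambda$ stable. It is dense in $L^2$, because it contains the Laguerre functions. It is preserved by differentiation, by $V_j$ and, in view of \eqref{eq:adjoint}, by $V_j^*$. Hence $\cE\cap\cG_j^\perp=\pi_j^\perp\cE$ is dense in $\cG_j^\perp$.

\begin{lemma}\label{lem:realize} (Realizing a shock response).
Let $\phi\in\cE$, and let $\beta$ be the first coordinate of $W^0$. There is an environment with an Ornstein--Uhlenbeck drift in which $(\xi,\zeta)=(0,\phi\star\beta)$ is feasible. In this environment $f=0$, $y=(\pi_2^\perp\phi)\star\beta$ and $J^*=\|\pi_2^\perp\phi\|^2$.
\end{lemma}

\begin{proof}
Write $\phi=(\phi_x,\phi_u)$, so that $\ud(\phi_x\star\beta)=(\dot\phi_x\star\beta)\,\ud t+\phi_x(0)\,\ud\beta$. Take $X_0=0$, $D=0$ and
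\[
\bar D=\hat Q^{-1/2}\phi_x(0)\,(1,0,\dots,0),\qquad a=\hat Q^{-1/2}(\dot\phi_x-A_2\phi_x-B_2\phi_u)\star\beta .
\]
Then \eqref{eq:mean} holds. The kernel of $a$ is in $\cE$, so $a$ is a linear function of an Ornstein--Uhlenbeck process. The rest follows from Proposition \ref{prop:mfc}.
\end{proof}

\begin{lemma}\label{lem:core} (Weighted projection).
Let $\theta\in\cA$ satisfy $0\preceq\theta\preceq I$, and put $m=\inf\{\la\psi,\theta\psi\ra:\psi\in\cG_2^\perp,\ \|\psi\|=1\}$.

(i) If $m>0$, every environment admits $h\in\cB$ with $\EE_0h=h$, $\pi_2^\perp\theta h=y$ and $\la h,\theta h\ra_T\le\|y\|_T^2/m+o(1)$.

(ii) For every $m'>m$ there is an environment with an Ornstein--Uhlenbeck drift and $J^*=1$ in which $\liminf\la h,\theta h\ra_T\ge1/m'$ whenever $h\in\cB$ and $\pi_2^\perp\theta h-y$ is negligible.
\end{lemma}

\begin{proof}
(i) The operator $F=\pi_2+\pi_2^\perp\theta\pi_2^\perp$ commutes with $\pi_2$ and satisfies $F\succeq mI$. So $F^{-1}\in\cA$, and we may put $h=F^{-1}y$. Since $\pi_2y=0$, we have $\pi_2h=0$ and therefore $\pi_2^\perp\theta h=Fh=y$. Finally,
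\[
\la h,\theta h\ra_T=\la h,\pi_2^\perp\theta h\ra_T+o(1)=\la F^{-1}y,y\ra_T+o(1)\le\|y\|_T^2/m+o(1).
\]

(ii) Choose a unit vector $\psi\in\cE\cap\cG_2^\perp$ with $\la\psi,\theta\psi\ra<m'$, and apply Lemma \ref{lem:realize} to it. Then $y=\psi\star\beta$ and $J^*=1$. We have
\[
\la y,\theta h\ra_T=\la y,\pi_2^\perp\theta h\ra_T+o(1)\to1,\qquad\la y,\theta y\ra_T\to\la\psi,\theta\psi\ra<m' .
\]
Expanding $\la h-y/m',\,\theta(h-y/m')\ra_T\ge-o(1)$ gives $\liminf\la h,\theta h\ra_T\ge2/m'-1/m'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The inequality.} Let $z$ be feasible. From $\pi_2=\pi_2\pi_1^\perp+\pi_2\pi_1$ we get
\[
\|\pi_2\zeta\|_T\le\delta_{21}\|\zeta\|_T+\|\pi_1\zeta\|_T+o(1).
\]
Lemma \ref{lem:regret} and $\gamma_+\ge1$ give $\|\pi_0\xi\|_T^2+\|\pi_1\zeta\|_T^2\le\gamma_+e_T+o(1)$. By \eqref{eq:pyth} and the triangle inequality in $\RR^2$,
\begin{equation}\label{eq:finiteT}
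J_T(z;\bar z)\le\|f\|_T^2+\|y\|_T^2+\Big(\delta_{21}\sqrt{J_T(z;\bar z)}+\sqrt{\gamma_+e_T}\Big)^2+o(1).
\end{equation}
Taking upper limits proves \eqref{eq:robust}.

\emph{Price of anarchy.} At an equilibrium, \eqref{eq:robust} reads $(1-\delta_{21}^2)J(z)\le J^*$. For the converse, take a unit vector $\phi\in\cE\cap\cG_1^\perp$ and the environment of Lemma \ref{lem:realize}. By Lemma \ref{lem:regret}, $(0,\phi\star\beta)$ is an equilibrium. Its cost is $1$, whereas $J^*=\|\pi_2^\perp\phi\|^2$. By \eqref{eq:gap} and density, the infimum of the latter over $\phi$ is $1-\delta_{21}^2$.

\emph{Price of stability.} Apply Lemma \ref{lem:core} with $\theta=\pi_1^\perp$, for which $m=1-\delta_{12}^2$ by \eqref{eq:gap}. If $m>0$, take $h$ from part (i). Then $(\xi,\zeta)=(f,\pi_1^\perp h)$ is feasible and has $\pi_0\xi=\pi_1\zeta=0$, so it is an equilibrium. Its cost is at most
\[
\limsup(\|f\|_T^2+\|y\|_T^2/m)\le J^*/m .
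\]
Conversely, at any equilibrium the process $\pi_2^\perp\pi_1^\perp\zeta-y=-\pi_2^\perp\pi_1\zeta$ is negligible. Taking $h=\zeta$, we see that every equilibrium of the environment in part (ii) costs at least $1/m'$. Letting $m'\downarrow m$ gives $\PoS\ge1/m$, also when $m=0$.

\emph{Uniqueness.} By Proposition \ref{prop:mfc} and Lemma \ref{lem:regret}, the difference of two equilibria is an equilibrium of the zero environment, where $J^*=0$. If $\delta_{21}<1$, its cost is zero, so it is negligible.
\end{proof}

The bound on the price of anarchy also holds if an equilibrium is only required to minimize $\limsup J_T(\cdot\,;\bar z)$. Indeed, let $z'$ be the best response from the proof of Lemma \ref{lem:regret}, so that $J_T(z;\bar z)=J_T(z';\bar z)+e_T+o(1)$. Choose $T_n\to\infty$ along which $J_T(z';\bar z)$ tends to its upper limit. Minimality forces $e_{T_n}\to0$ and $J_{T_n}(z;\bar z)\to J(z)$, and we apply \eqref{eq:finiteT} along $T_n$.

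\begin{proof}[Proof of Theorem \ref{thm:brownian}]
Define
\[
H=\begin{pmatrix}A_2&-B_2B_1^\top\\-I&-A_1^\top\end{pmatrix},\qquad\Phi(t)=\begin{pmatrix}I\\-K_2\end{pmatrix}e^{(A_2-B_2K_2)t}.
\]
Under the substitution $Y=\hat Q^{1/2}Q'^{-1}\Pi\hat Q^{-1/2}$, condition (iii) becomes
\[
\mathcal R(Y):=A_1^\top Y+YA_2-YB_2B_1^\top Y+I=0,
\]
with $F_1=A_2-B_2B_1^\top Y$ and $F_2=A_1^\top-YB_2B_1^\top$ stable. For any $Y$, the change of variables from $(x,p)$ to $(x,p-Yx)$ transforms $H$ into
\begin{equation}\label{eq:triangular}
\begin{pmatrix}F_1&-B_2B_1^\top\\-\mathcal R(Y)&-F_2\end{pmatrix}.
\end{equation}
So (iii) holds if and only if $H$ has no imaginary eigenvalue and $(x,p)\mapsto x$ maps its stable subspace $E_s$ bijectively onto $\RR^d$.

\emph{(iii) implies (i).} By Lemma \ref{lem:graph}, writing $(g_x,g_u)\in L^2$ as an element of $\cG_1^\perp$ minus an element $(x,u)$ of $\cG_2$ amounts to setting $u=-B_1^\top p-g_u$ and solving
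\[
\frac{\ud}{\ud t}\begin{pmatrix}x\\p\end{pmatrix}=H\begin{pmatrix}x\\p\end{pmatrix}-\begin{pmatrix}B_2g_u\\g_x\end{pmatrix},\qquad x(0)=0,\qquad x,p\in L^2 .
\]
By \eqref{eq:triangular}, $p-Yx$ solves a closed equation with matrix $-F_2$, which has exactly one $L^2$ solution. Then $x$ is determined by an initial value problem with the stable matrix $F_1$. So the decomposition exists and is unique, which means that $\pi_2^\perp:\cG_1^\perp\to\cG_2^\perp$ is bijective. This operator and its adjoint are therefore bounded below, and \eqref{eq:gap} gives $\delta<1$.

\emph{(i) implies (ii).} This is contained in Theorem \ref{thm:main}.

\emph{(ii) implies (iii).} We start with two observations. First, let $(x,p)$ be a nonzero bounded solution of $\frac{\ud}{\ud t}(x,p)=H(x,p)$ on $[0,\infty)$, and set
\[
h=(x,-B_1^\top p)=(-\dot p-A_1^\top p,\,-B_1^\top p).
\]
Then $h$ solves the state equation of the aggregate plant, and \eqref{eq:adjoint} gives $\pi_1h=0$. Also $h\ne0$. Otherwise $x=0$ and $\dot p=-(A_1-B_1K_1)^\top p$, whose only bounded solution is zero.

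Second, (ii) fails if the zero environment has an equilibrium that is not negligible. Indeed, adding large multiples of it to an equilibrium of the given environment produces equilibria of arbitrarily large cost.

Now suppose that (iii) fails. At least one of three cases occurs.

\emph{Case 1: $H$ has an imaginary eigenvalue.} Take a nonzero real periodic or constant solution $(x,p)$. Then $\zeta=h-\Phi\,x(0)$ satisfies $\pi_2^\perp\zeta=0$, and $\pi_1\zeta\in L^2$ is negligible. So $(0,\zeta)$ is an equilibrium of the zero environment. It is not negligible, because $h$ is periodic and nonzero.

\emph{Case 2: $E_s$ contains a nonzero vector $(0,p_0)$.} The solution starting there gives $0\ne h\in\cG_2\cap\cG_1^\perp$. For a coordinate $\beta$ of $W^0$, the pair $(0,h\star\beta)$ is an equilibrium of the zero environment with cost $\|h\|^2>0$.

\emph{Case 3: $H$ has no imaginary eigenvalue and $(q_0,0)\perp E_s$ for some $q_0\ne0$.} The space $E_s^\perp$ is the stable subspace of $-H^\top$. Hence the solution $(q,-w)$ of the system with matrix $-H^\top$ that starts from $(q_0,0)$ decays exponentially. It satisfies
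\[
w=-\dot q-A_2^\top q,\qquad\dot w=A_1w-B_1B_2^\top q,\qquad w(0)=0,
\]
so $\psi=(w,-B_2^\top q)$ lies in $\cG_1\cap\cG_2^\perp$. Since $\bar D$ is invertible, there is a unit vector $v$ with $c=q_0^\top\hat Q^{1/2}\bar Dv\ne0$. Put $\beta=v^\top W^0$. The feasible mean from the proof of Proposition \ref{prop:mfc} is
\[
\zeta^\circ_t=\Phi(t)\hat Q^{1/2}\EE X_0+\int_0^t\Phi(t-s)\hat Q^{1/2}\bar D\,\ud W^0_s .
\]
The It\^o isometry and \eqref{eq:parts} give $\la\psi\star\beta,\zeta^\circ\ra_T\to\la\psi,\Phi\hat Q^{1/2}\bar Dv\ra=c$. Because $\pi_2\psi=0$, we get $\la\psi\star\beta,\zeta\ra_T\to c$ for every feasible mean $\zeta$. Because $\pi_1\psi=\psi$, this limit would be zero at an equilibrium. So there is no equilibrium.

In each case (ii) fails, and the equivalence is proved.

\emph{The policy.} Under \eqref{eq:policy} the mean satisfies $\zeta^u=-B_1^\top Y\zeta^x$. Up to an exponentially decaying term, $\zeta$ is a sum of moving averages with kernels $(x,-B_1^\top Yx)$, where $x(t)=e^{F_1t}x(0)$. These kernels lie in $\cG_1^\perp$, by Lemma \ref{lem:graph} with $p=Yx$. So $\pi_1\zeta$ is negligible. The gain $K^*$ corresponds to $\xi^u=-B_0^\top S_0\xi^x$, and the same argument with $p=S_0x$ shows that $\pi_0\xi$ is negligible. Thus \eqref{eq:policy} generates an equilibrium. Uniqueness and the cost bound follow from Theorem \ref{thm:main}.
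\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Here $y$ is deterministic, so the equilibrium constructed in the proof of Theorem \ref{thm:main} has a deterministic mean $\zeta$, with $\pi_1\zeta=0$ and $\xi=f$. By uniqueness, all equilibria have the same cost as this one.

The convolution $V_j$ extends by translation to an isometry $\tilde V_j$ on $L^2(\RR)$. At frequency $\omega$ its symbol has $k$ orthonormal columns in the kernel of $(i\omega I-A_j,-B_j)$. That kernel has dimension $k$ by stabilizability. Hence $\tilde V_j\tilde V_j^*$ is the Fourier multiplier $\hat\pi_j(\omega)$. For $\phi=1_{[0,T]}\zeta$, extended by zero to negative times,
\[
\|\tilde V_j\tilde V_j^*\phi-\pi_j\phi\|=\|1_{(-\infty,0)}\tilde V_j^*\phi\| .
\]
The right side is bounded uniformly in $T$, because the kernel in \eqref{eq:adjoint} decays exponentially and $\zeta\in\cB$. By Plancherel's theorem,
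\[
\|\pi_2\zeta\|_T=\|(\pi_2-\pi_1)\zeta\|_T\le\kappa\|\zeta\|_T+o(1).
\]
Substituting this in \eqref{eq:pyth} gives $(1-\kappa^2)J(z)\le J^*$.
\end{proof}

\section{Proofs for Section \ref{sec:partial}}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
Given two responses $z^c,z^s$ to $\mu=\alpha\bar z^c+(1-\alpha)\bar z^s$, put
\[
z=\alpha z^c+(1-\alpha)z^s,\qquad v=M^{1/2}(z^c-z^s).
\]
Then $z$ is feasible, $\bar z=\mu$ and $\pi_0v=v$. Conversely, any feasible $z$ and any $v\in\cB$ with $\pi_0v=v$ arise in this way from
\[
z^c=z+(1-\alpha)M^{-1/2}v,\qquad z^s=z-\alpha M^{-1/2}v .
\]
Since the cost is quadratic in the response,
\[
\alpha J_T(z^c;\mu)+(1-\alpha)J_T(z^s;\mu)=J_T(z;\bar z)+\alpha(1-\alpha)\|v\|_T^2 .
\]
By Lemma \ref{lem:regret}, $z^s$ is a best response if and only if $\pi_0(\xi+C\zeta)-\alpha v$ is negligible. Every feasible $z$ therefore comes from an $\alpha$-outcome. With $\tau=(1-\alpha)/\alpha$, the cost of any such outcome is
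\begin{equation}\label{eq:penalty}
\limsup\Big[\|\xi\|_T^2+\tau\|\pi_0\xi\|_T^2+\la\zeta,(I+\tau N)\zeta\ra_T\Big].
\end{equation}
In other words, partial control is MFC with the regret added as a penalty of weight $\tau$.

Apply Lemma \ref{lem:core} to $\theta=(I+\tau N)^{-1}\in\cA$. Its constant $m$ is the right side of \eqref{eq:rho}, and $0<m\le1$. With $h$ from part (i), the pair $(\xi,\zeta)=(f,\theta h)$ is feasible, and \eqref{eq:penalty} equals
\[
\limsup(\|f\|_T^2+\la h,\theta h\ra_T)\le J^*/m .
\]
In the environment of part (ii), take any $\alpha$-outcome and put $h=(I+\tau N)\zeta$. Then $\pi_2^\perp\theta h=y$, so \eqref{eq:penalty} is at least $1/m'$ while $J^*=1$. Letting $m'\downarrow m$ proves \eqref{eq:rho}.

For $\gamma>0$ we have
\[
(I+\tau\gamma^{-1}\pi_1)^{-1}=I-\frac{1-\alpha}{1-\alpha+\alpha\gamma}\,\pi_1 .
\]
Inversion reverses the order of positive operators, and the supremum of $\|\pi_1\psi\|$ over unit vectors of $\cG_2^\perp$ is $\delta_{12}$. So \eqref{eq:N} gives \eqref{eq:rho2}. Since $\gamma_-\ge1$ and $\delta_{12}\le1$, the left side of \eqref{eq:rho2} is at least $\alpha$. If $\tilde M=\bar M=0$, then $C=I$ and $\gamma_-=\gamma_+=1$, which gives the last formula.
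\end{proof}

\end{document}
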